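# Truthful Multi-Round Auctions with Constant Welfare Guarantees for Crowdsourced Streaming under Time-Invariant Utilities and Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourced mobile streaming, nearby users download video segments for one another. The Vickrey-score auction of Tang et al. is truthful and efficient within one auction. We extend their theorem to a session of auctions with arbitrary, publicly observed encounters and an unknown end. We assume that utilities do not depend on delivery times, marginal scores are non-increasing, optimal bitrates do not depend on the number of segments won, and all downloaders have the same costs. Payments are settled when the session ends. Our randomized mechanism is truthful even for users who know the future. It maximizes welfare while the user groups stay fixed, and it always obtains at least $1/1040$ of the offline optimum in expectation. If downloading is free and delivered segments can be kept encrypted, a deterministic truthful mechanism obtains $1/2$, which no deterministic online rule can improve.

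## I. Introduction

### A. Background and Motivation

A crowdsourced mobile streaming (CMS) system pools the cellular links of users who watch different videos. Tang et al. [1] let each downloader auction his next $K$ downloads to his neighbors, who bid on both bitrate and price. Their main theorem states that, for non-negative and non-increasing marginal scores, the truthful Vickrey-score auction maximizes the welfare of that auction.

A session consists of many auctions, and users move between them. Tang et al. point out that efficiency in each auction need not give long-term efficiency, and they propose a heuristic remedy. Incentives also fail over time. Example 1 below shows that no payment rule makes the repeated Vickrey-score allocation truthful.

The difficulty is feedback. A high bid for an early segment displaces a rival, who then competes for a later segment. One coordinate of a user's bid thus changes the price of another.

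### B. Solution Approach and Contribution

We remove the feedback by running a separate contest at each score level. A user holds the largest number of segments that he has earned in any one contest. The contests share the downloads through random access, which performs poorly under congestion. A random half of the users is therefore used to predict which levels will be congested. The main technical step shows that prediction errors do not accumulate.

The first two results below assume time-invariant utilities, common costs, non-increasing marginal scores, consistent optimal bitrates, public encounters, and payment at the end (Section III).

- *Long-Term Truthfulness and Efficiency:* Our mechanism is truthful for the whole session under every outcome of its coins. It is exactly efficient for fixed groups, and it reduces to the auction of [1] in a single round. Under arbitrary mobility it obtains $1/1040$ of the optimum in expectation (Theorem 1). This constant is small and not optimized, but it is independent of the number of users, the session length, and the range of the utilities.
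- *Modified Mechanism:* With free downloads and withheld decryption keys, we obtain the optimal deterministic ratio $1/2$ (Theorem 2).
- *Limits:* No constant ratio is possible if marginal scores may increase, if downloaders' costs differ arbitrarily, or if private quality gains vary over time (Proposition 3).

Section II discusses earlier work, and Section III gives the model. Sections IV and V present the two mechanisms, and Section VI concludes.

## II. Related Work

### A. Crowdsourced Streaming

The auction of [1] combines Che's scoring auction [2] with Vickrey's multi-unit payments [3]. Gao et al. [4] later designed an online scheduler for long-term welfare. They model playback dynamics, which we do not, but assume that incentives are provided separately.

### B. Auctions with Online Supply

When every bidder can use every item, the greedy allocation is efficient, although its Vickrey payments may fall as supply grows [5], [6]. Our treatment of fixed groups is this known fact.

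For changing encounters and non-strategic users, greedy obtains $1/2$ [7]. No online rule can guarantee a constant above $1-1/e$ [8].

The closest work is that of Feldman et al. [9]. For forward-looking bidders who each want *one* item, with public encounters and deferred payments, they obtain $1/2$ deterministically and $1-1/e$ with randomization. They also show that payments fixed at delivery rule out a constant ratio.

For multi-dimensional bidders, Deng et al. [10] give a logarithmic prior-free guarantee for submodular valuations when bidders are myopic. Devanur et al. [11] prove that forward-looking unit-demand bidders with item-specific values admit no deterministic truthful approximation. We know of no published constant guarantee for forward-looking bidders with private marginal values and changing encounters.

**Table I. Guarantees under online supply ($T$ items)**

| Reference | Private information | Forward-looking bidders | Long-term ratio |
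|---|---|---|---|
| [1] | multi-segment utility | no | none given |
| [9] | one value | yes | $1/2$ deterministic, $1-1/e$ randomized |
| [10] | submodular valuation | no | $\Omega(1/\log T)$ |
| Theorem 1 | multi-segment utility | yes | $1/1040$ |
| Theorem 2 (free downloads, keys) | multi-segment utility | yes | $1/2$ deterministic |

Several of our tools are borrowed. Letting a low price level ignore bids above it is the principle of ascending and deferred-acceptance auctions [12], [13]. Setting prices from a sample of bidders follows [14], [15]. The random-access step is modeled on ALOHA [16].

## III. System Model

### A. Session and Encounters

There are $M$ users. We represent an auction for $K$ segments by $K$ consecutive *slots*. Slot $t\in\{1,\dots,T\}$ can carry one segment for one user in $\mathcal N_t$, the set of users who encounter its downloader.

The sequence $\mathcal N_1,\dots,\mathcal N_T$ is arbitrary, but it does not depend on bids or coins. The mechanism learns $\mathcal N_t$ in slot $t$, and learns $T$ only when the session stops. A sequence of slots is *static* if any two of its sets are equal or disjoint. A single auction is static.

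### B. User Model

User $m$ watches a video of $L_m$ segments with a finite bitrate set. His private utility for receiving $\kappa$ segments with bitrates $\boldsymbol r=(r_1,\dots,r_\kappa)$ is $U_m(\boldsymbol r)$, where $U_m(\emptyset)=0$. It does not depend on which slots carry the segments.

The downloading cost $C_m(\boldsymbol r)=\sum_i c_m(r_i)$ is public and is the same for every downloader. Define the scores and marginal scores
$$
\phi^m_\kappa=\max_{\boldsymbol r=(r_1,\dots,r_\kappa)}\big(U_m(\boldsymbol r)-C_m(\boldsymbol r)\big),\qquad S^m_\kappa=\phi^m_\kappa-\phi^m_{\kappa-1}.
$$

**Assumption 1 (Marginal Score).** $S^m_1\ge S^m_2\ge\dots\ge S^m_{L_m}$.

**Assumption 2 (Consistent Bitrate).** Each user has an *optimal bitrate sequence* whose first $\kappa$ entries attain $\phi^m_\kappa$, for every $\kappa$.

Assumption 1 is the assumption of [1] without non-negativity. Assumption 2 lets us choose bitrates before the final number of segments is known.

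### C. Problem Formulation

The welfare $W$ is total utility minus total cost. Let $W^*$ be its maximum over all assignments of the $T$ slots and all bitrates. A user's payoff is his utility minus his payment.

A mechanism is *truthful* if a truthful bid maximizes each user's payoff for all bids of the others, all encounter sequences, and all outcomes of the coins. We seek a truthful mechanism with $\mathbb E[W]\ge\alpha W^*$ for an absolute constant $\alpha>0$.

**Example 1.** Let $\mathcal N_1=\{1,2\}$ and $\mathcal N_2=\{1,3\}$, with one bitrate and zero cost. Users 2 and 3 want one segment each, with scores $10$ and $1$. Under repeated Vickrey-score auctions, user 1 wins two segments with marginal scores $(11,2)$ and one segment with $(9,8)$. Truthfulness for the first type requires the extra charge for a second segment to be at most $2$. For the second type it must be at least $8$.

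## IV. Multi-Round Auction-Based Mechanism

### A. Auction-Based Incentive Mechanism

**Framework 1 (Session Auction).**

1. Each user $m$ submits, once, bitrates $r^m_1,\dots,r^m_{L_m}$ and total prices $p^m_1,\dots,p^m_{L_m}$. With $p^m_0=0$, his declared marginal scores $\hat S^m_k=p^m_k-p^m_{k-1}-c_m(r^m_k)$ must be non-increasing.
2. Each slot $t$ delivers the next segment of at most one user in $\mathcal N_t$.
3. At the end, a user holding $\kappa_m$ segments pays
$$
C_m(r^m_1,\dots,r^m_{\kappa_m})+\sum_{k=1}^{\kappa_m}\tau_{m,k},\tag{1}
$$
where the thresholds $\tau_{m,k}\ge0$ are specified by the mechanism.

A shared ledger keeps the state, reimburses each downloader exactly his cost, and retains the remainder. Acting as a downloader therefore does not affect a user's payoff.

The *truthful bid* consists of an optimal bitrate sequence and the prices $p^m_\kappa=U_m(r^m_1,\dots,r^m_\kappa)$. It gives $\hat S^m=S^m$.

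We rank all non-negative declared marginal scores by value, breaking ties by lower user index and then by lower segment index. The *greedy rule* gives slot $t$ to the user in $\mathcal N_t$ whose next score ranks highest. Negative scores are never served.

Our mechanism uses *levels* $\ell\in\mathbb Z$ and integer *scales* $s$ with $8\le s\le1+\log_2M$. The *demand* of user $m$ at level $\ell$ is
$$
d^\ell_m=|\{k:\hat S^m_k\ge2^\ell\}|.
$$
A level-$\ell$ counter of user $m$ is *full* when it equals $d_m^\ell$.

**Mechanism 1 (Score-Ladder Auction).**

*Stage I.* Use the greedy rule as long as the slots seen so far are static. Let $\kappa^0_m$ be the number of segments that user $m$ receives.

*Stage II.* This stage covers all remaining slots. Each user independently becomes *active* or an *observer*, with equal probability. An active user has counters $x^\ell_m$, and an observer has counters $y^{\ell,s}_m$. All counters start at zero. At the start of slot $t$, let
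$$
A^\ell_t=\{\text{active }m\in\mathcal N_t:x^\ell_m<d^\ell_m\},\qquad
Q^{\ell,s}_t=\{\text{observers }m\in\mathcal N_t:y^{\ell,s}_m<d^\ell_m\}.
$$
Let $h_s$ be the highest level with $Q^{\ell,s}_t\neq\emptyset$, if there is one. Perform the following steps with fresh, independent coins.

1. *Contest.* Draw at most one pair $(s,i)$ with $0\le i<4s$, where each pair has probability $2^{-s}$.
   - If a pair is drawn and $h_s$ exists, *post* level $\ell=h_s-i$. Increment $x^\ell_m$ for the first member $m$ of $A^\ell_t$, if any, in a random order of the users.
   - Otherwise, draw $u$ uniformly from $[0,1]$ and invite each user independently with probability $u$. At every level where $A^\ell_t$ has exactly one invited member $m$, increment $x^\ell_m$.
2. *Prediction.* For each scale $s$, do the following with probability $2^{2-3s}$. Draw a random order of the users, and at every level increment $y^{\ell,s}_m$ for the first member $m$ of $Q^{\ell,s}_t$, if any.
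3. *Delivery.* An active user holds $\kappa_m=\max\{\kappa^0_m,\max_\ell x^\ell_m\}$ segments. If this number rises, the slot carries his next segment. An observer keeps $\kappa_m=\kappa^0_m$.

*Payment Rule.* Suppose user $m$ belongs to $J$ slots of Stage I. List the non-negative scores of the other users in his Stage I group in decreasing order, padded with zeros. Let $\tau^0_{m,k}$ be entry $J-k+1$ if $k\le J$, and $\infty$ otherwise.

For an active user, let $o^\ell_m$ be the final value of $x^\ell_m$ when level $\ell$ is rerun with the same coins and $d^\ell_m=\infty$. For an observer, let $o^\ell_m=0$. Set
$$
\tau_{m,k}=\min\big\{\tau^0_{m,k},\ \inf\{2^\ell:o^\ell_m\ge k\}\big\}.\tag{2}
$$

The draw in Step 1 is well defined, since $\sum_{s\ge8}4s\,2^{-s}=9/32<1/2$. Levels that have equal demands and have never been posted carry equal counters, so only finitely many need to be stored.

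**Proposition 1 (Feasibility).** *In each slot $t$, at most one holding $\kappa_m$ rises. It rises by one, and $m\in\mathcal N_t$.*

The proof is in Appendix A.

### B. Truthfulness and Optimal Bitrate

Both of our mechanisms rely on the following form of the standard threshold argument.

**Lemma 1 (Threshold Rule).** *Suppose that the thresholds $\tau_{m,k}$ do not depend on user $m$'s bid, and that for every $k$,*
$$
\hat S^m_k>\tau_{m,k}\ \Longrightarrow\ \kappa_m\ge k\ \Longrightarrow\ \hat S^m_k\ge\tau_{m,k}.\tag{3}
$$
*Then, under Assumptions 1 and 2 and payment (1), the truthful bid maximizes his payoff, and that payoff is non-negative.*

**Proposition 2 (Truthfulness).** *Mechanism 1 satisfies the hypothesis of Lemma 1 for all bids of the others, all encounter sequences, and all coins.*

Both are proved in Appendix B.

### C. Efficiency

Assume truthful bids, and consider the slots of Stage II. Let $\nu_\ell$ be the largest number of these slots that can be assigned, each to a user in its set $\mathcal N_t$, with at most $d^\ell_m$ slots for each user $m$. Both active users and observers count here. Define
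$$
\Psi=\sum_\ell2^\ell\nu_\ell .
$$
This sum is finite, because $\nu_\ell\le T$ and $\nu_\ell=0$ for large $\ell$.

Slot $t$ is *busy* at level $\ell$ if $A^\ell_t\ne\emptyset$. Let $\rho^\ell_t$ be the probability, given the past, that some counter $x^\ell_m$ is incremented in slot $t$. All members of $A_t^\ell$ are equally likely to receive the increment. Since $\int_0^1nu(1-u)^{n-1}\,du=1/(n+1)$, a busy slot satisfies
$$
\rho^\ell_t\ge\Pr[\ell\text{ is posted}\mid\text{past}]+\frac1{2(|A^\ell_t|+1)}.\tag{4}
$$
A busy slot is *jammed* if $\rho^\ell_t<2^{-8}$. Let $B_\ell$ be the expected number of jammed slots at level $\ell$.

**Lemma 2 (Jammed Slots).** $\sum_\ell2^\ell B_\ell\le\Psi/200$.

The proof, in Appendix C, compares the contest with a slow reference process on all users. If the reference is also congested, the observers almost always detect this, and the level is posted unless much higher scores are present. If the reference is not congested, the contest has fallen behind it, and that lag can be charged to a small fraction of the jammed slots.

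**Theorem 1 (Long-Term Efficiency).** *In the model of Section III, under Assumptions 1 and 2, Mechanism 1 has the following properties.*

1. *It is truthful, gives truthful users non-negative payoffs, and never runs a deficit.*
2. *On a static session, $W=W^*$. On a single auction with non-negative marginal scores, its allocation and payments are those of the Vickrey-score auction of [1] with the efficient score function.*
3. *On every session, $\mathbb E[W]\ge W^*/1040$.*

*Proof.* Part 1 follows from Lemma 1, Proposition 2, and $\tau_{m,k}\ge0$.

In a static session, a group with $J$ slots is served its $J$ highest non-negative marginal scores, or all of them if there are fewer. This is optimal. For a single auction, $\sum_{k\le\kappa_m}\tau^0_{m,k}$ is the sum of the last $\kappa_m$ of the $K$ highest rival scores, which is the score damage charged in [1]. This proves Part 2.

For Part 3, let $X_\ell$ be the final value of $\sum_mx^\ell_m$. Fix an assignment attaining $\nu_\ell$, independently of the coins. In expectation it gives $\nu_\ell/2$ slots to active users. If such a slot is not busy, its user's counter is full, so at most $X_\ell$ of these slots are not busy.

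Since $\mathbb E[X_\ell]=\mathbb E\sum_t\rho^\ell_t$, the expected number of busy slots is at most $256\,\mathbb E[X_\ell]+B_\ell$. Hence
$$
\nu_\ell/2\le257\,\mathbb E[X_\ell]+B_\ell.\tag{5}
$$
The welfare is the sum of the served marginal scores. They are all non-negative, and at least $X_\ell$ of them are at least $2^\ell$. Every $S>0$ satisfies
$$
\sum_{\ell:\,2^\ell\le S}2^{\ell-1}\le S\le\sum_{\ell:\,2^\ell\le S}2^\ell.\tag{6}
$$
The left inequality, together with (5) and Lemma 2, gives
$$
\mathbb E[W]\ge\sum_\ell2^{\ell-1}\mathbb E[X_\ell]\ge\frac{1/2-1/200}{514}\,\Psi\ge\frac{\Psi}{1039}.
$$

Let $W^*_{\rm I}$ and $W^*_{\rm II}$ be the optima when only the slots of one stage are available. Assumption 1 gives $\phi^m_{a+b}\le\phi^m_a+\phi^m_b$, so $W^*\le W^*_{\rm I}+W^*_{\rm II}$. Part 2 gives $W^*_{\rm I}\le W$, and the right inequality of (6) gives $W^*_{\rm II}\le\Psi$. Therefore $W^*\le1040\,\mathbb E[W]$. ∎

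### D. Conditions for a Constant Guarantee

The utility in [1] is a sum of quality gains $v(r_i)$, plus a concave function of $\kappa$, minus a loss for each drop in bitrate. Apply it to the whole session, with its parameters fixed at the start, and let $r^*$ maximize $v(r)-c_m(r)$.

Suppose the bitrate preceding the session is at most $r^*$, as at the start of a video. Then the constant sequence $r^*$ maximizes every term $v(r_i)-c_m(r_i)$ and incurs no loss. Assumptions 1 and 2 both follow.

The next proposition, proved in Appendix D, shows that three restrictions of our model cannot simply be removed.

**Proposition 3 (Limits).**

1. *If Assumption 1 is dropped, or if costs may differ arbitrarily between downloaders, then no online rule guarantees a positive constant fraction of $W^*$, even with known utilities.*
2. *Suppose a user's utility for a set $X$ of slots is $\sum_{t\in X}g_t+\sum_{k\le|X|}\Delta_k$, with private quality gains $g_t>0$ and private buffer gains $\Delta_1>\Delta_2>\dots>0$. Then no truthful mechanism guarantees more than a $4/M$ fraction of $W^*$.*

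## V. Mechanism Modification

We now consider zero downloading costs, as with flat-rate plans and negligible energy use. We also let the mechanism deliver segments in encrypted form and release their keys later. A user benefits only from unlocked segments. The mechanism can then download greedily and use the keys to restore truthfulness.

**Mechanism 2 (Vickrey-Score Auction with Locking).** Download by the greedy rule in every slot, and call this run $G$. For each user $m$, also simulate the greedy run $G^{-m}$ without him.

- *Unlocking Rule.* For $\hat S^m_k\ge0$, call slot $t$ *$k$-cheap* for $m$ if $m\in\mathcal N_t$ and no score outranking $\hat S^m_k$ wins slot $t$ in $G^{-m}$. After each slot, let $\kappa_m$ be the largest such $k$ for which at least $k$ slots so far are $k$-cheap, or zero if there is none. Unlock his first $\kappa_m$ segments.
- *Payment Rule.* List the winning scores in $G^{-m}$ of the slots containing $m$, with $0$ for an unused slot. Let $\tau_{m,k}$ be the $k$th smallest entry, or $\infty$ if there are fewer than $k$. Charge (1).

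The number $\kappa_m$ never falls, so no key is revoked. Let $n_m$ be the number of segments downloaded for $m$ in $G$. The next two statements are proved in Appendix E. The first is a standard property of greedy matching.

**Lemma 3 (Removal).** *After every slot, each user $j\ne m$ has at least as many segments in $G^{-m}$ as in $G$.*

**Proposition 4 (Feasibility and Truthfulness).** *After every slot, $\kappa_m\le n_m$. Moreover, Mechanism 2 satisfies the hypothesis of Lemma 1.*

**Theorem 2 (Optimal Deterministic Ratio).** *In the model of Section III with zero costs and locking, under Assumptions 1 and 2, Mechanism 2 is truthful and achieves $W\ge W^*/2$. On a static session it achieves $W=W^*$. No deterministic online rule guarantees more than $1/2$.*

*Proof.* Truthfulness follows from Proposition 4 and Lemma 1.

Fix $p>0$. Let $d_m=|\{k:S^m_k\ge p\}|$ and $a_m=\min\{n_m,d_m\}$. Call a slot *low* if no score of at least $p$ wins it in $G$. Exactly $\sum_ma_m$ slots are not low.

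Let $f_m$ be the number of low slots containing $m$. If $f_m>0$, then $a_m=d_m$ by the greedy rule. Hence any assignment serves at most
$$
\sum_m\big(a_m+\min\{a_m,f_m\}\big)\tag{7}
$$
marginal scores that are at least $p$.

Suppose $a_m\ge1$, and let $k=\lceil(a_m+\min\{a_m,f_m\})/2\rceil\le a_m$. Consider the slots won in $G$ by $S^m_k,\dots,S^m_{a_m}$, together with the $f_m$ low slots containing $m$. In each of them, no rival present has a next score outranking $S^m_k$. By Lemma 3 the same holds in $G^{-m}$, so these slots are $k$-cheap.

There are $a_m-k+1+f_m\ge k$ such slots, so $\kappa_m\ge k$. The number of unlocked scores that are at least $p$ is therefore at least half of (7). Integrating over $p$ gives $W\ge W^*/2$.

In a static group with $J$ slots, a served score $S^m_k$ is outranked by at most $J-k$ rival scores. At least $k$ slots are then $k$-cheap, so every segment is unlocked and $W=W^*$.

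For the upper bound, take two users who each value one segment at $1$, and let both belong to slot 1. If the rule leaves this slot unused, stop. Otherwise, add a slot containing only its receiver. Then $W\le1$ and $W^*=2$. ∎

## VI. Conclusion

For time-invariant utilities and common costs under Assumptions 1 and 2, the Vickrey-score auction extends to a truthful mechanism for a whole session. It remains efficient for fixed groups and loses only a constant factor under arbitrary mobility. With free downloads and locking, the best deterministic ratio is exactly $1/2$. Without locking, we have not determined the best randomized ratio, which lies between $1/1040$ and $1-1/e$.

## Appendix

### A. Proof of Proposition 1

Stage I is clear. In Stage II, counters rise by at most one, and only for users in $\mathcal N_t$. A posted slot increments at most one $x$-counter.

Suppose that, under invitations, the holdings of two users $m\neq m'$ rise through levels $\ell\le\ell'$, respectively. At the start of the slot,
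$$
x^\ell_{m'}\le\kappa_{m'}=x^{\ell'}_{m'}<d^{\ell'}_{m'}\le d^\ell_{m'}.
$$
Thus $m'$ is a second invited member of $A^\ell_t$, and $x^\ell_m$ cannot have been incremented. ∎

### B. Proofs of Lemma 1 and Proposition 2

*Lemma 1.* Any bid that wins $\kappa$ segments gives a payoff of at most
$$
\phi^m_\kappa-\sum_{k\le\kappa}\tau_{m,k}\le\sum_k(S^m_k-\tau_{m,k})^+ .
$$
For the truthful bid, the first bound is attained by Assumption 2 and the second by (3). ∎

*Proposition 2.* The thresholds $\tau^0_{m,k}$ do not depend on $m$'s bid. If $\hat S^m_k>\tau^0_{m,k}$, then this score is positive and at most $J-k$ rival scores outrank it, so it is served in Stage I. If $\hat S^m_k<\tau^0_{m,k}$, then it is negative or outside the top $J$, so it is not served. Thus (3) holds for $(\kappa^0_m,\tau^0_m)$. This settles the case of an observer.

Let $m$ be active. The posted levels depend only on the encounters, the coins, and the observers' bids. Given the posted levels, the contest at level $\ell$ uses bids only through the demands at level $\ell$. Hence $o^\ell_m$ does not depend on $m$'s bid.

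The actual run and the rerun agree until $m$'s counter is full, so at the end $x^\ell_m=\min\{d^\ell_m,o^\ell_m\}$. Therefore $\max_\ell x^\ell_m\ge k$ if and only if some level satisfies both $2^\ell\le\hat S^m_k$ and $o^\ell_m\ge k$. Together with Stage I, this gives (3) for the thresholds (2). ∎

### C. Proof of Lemma 2

**Step 1: A counting fact.** Let $a$ and $b$ be counters that start at zero, rise by at most one per slot, and stop when they reach the same full value $d$. With fullness evaluated at the start of a slot,
$$
\#\{t:a\text{ rises},\ b\text{ is full}\}\le\#\{t:b\text{ rises},\ a\text{ does not},\ a\text{ is not full}\}.\tag{8}
$$
To see this, suppose the left side is positive, and consider the end of the slot in which $b$ becomes full. Counter $a$ then has a value $a_0<d$, and the left side is at most $d-a_0$. Up to that time, $a$ was never full, and $b$ rose without $a$ at least $d-a_0$ times.

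**Step 2: Classes and the reference process.** A jammed slot at level $\ell$ has *class* $s\ge8$ if $2^{-s-1}\le\rho^\ell_t<2^{-s}$. By (4), it then has $|A^\ell_t|\ge2^{s-1}$. In particular, $s$ is one of the mechanism's scales.

Fix $\ell$ and $s$. Write $A$, $Q$, $\rho$ for $A^\ell_t$, $Q^{\ell,s}_t$, $\rho^\ell_t$, and set
$$
\gamma=4^{-s},\qquad\Lambda=2^{s-2}\ge64,\qquad\eta=\gamma/\Lambda=2^{2-3s}.
$$

For the analysis, give every user a counter $z_m$ starting at zero, and let $Z=\{m\in\mathcal N_t:z_m<d^\ell_m\}$. If $Z\neq\emptyset$, then with probability $\gamma$ a uniformly random member $w'$ of $Z$ has his counter incremented. In all other cases, put $w'=\bot$.

We couple $w'$ with the mechanism. Let $w$ be the observer whose counter $y^{\ell,s}$ rises, if there is one. Otherwise, let $w$ be the active user whose counter $x^\ell$ rises, or $\bot$ if there is none. Given the past,
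$$
\Pr[w=m]=\frac{\eta}{|Q|}\quad(m\in Q),\qquad
\Pr[w=m]\ge\frac{(1-\eta)\rho}{|A|}\ge\frac{\rho}{2|A|}\quad(m\in A).
$$
Generate $w'$ from $w$ and auxiliary coins by a maximal coupling, so that for every $m$, given the past,
$$
\Pr[w=w'=m]=\min\{\Pr[w=m],\Pr[w'=m]\}.
$$
Given the entire past, including the users' roles, the law of $w'$ depends only on $Z$. Hence the trajectory of $z$ is independent of the roles.

**Step 3: Late slots.** Call a busy slot *late* if $|Z|<|A|/2$. Apply (8) with $(a,b)=(x^\ell_m,z_m)$, sum over the active users, and take expectations.

A busy slot contributes $\rho|A\setminus Z|/|A|$ to the left side. This is at least $\rho/2$ if the slot is late. A slot's contribution to the right side is at most
$$
\sum_{m\in A\cap Z}\Big(\frac{\gamma}{|Z|}-\frac{\rho}{2|A|}\Big)^+\le\gamma .
$$
This contribution is zero for a slot that is not busy. For a busy slot there are three cases.

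- If $\rho\ge4\gamma$ and the slot is not late, the contribution is zero.
- If $\rho\ge4\gamma$ and the slot is late, it is at most $\rho/4$.
- If $\rho<4\gamma$, the slot is jammed.

Consequently,
$$
\tfrac12\,\mathbb E\sum_{\text{late}}\rho\ \le\ \tfrac14\,\mathbb E\sum_{\text{late}}\rho+\gamma B_\ell .
$$
Slots of class $s$ have $\rho\ge2^{-s-1}$, so
$$
\mathbb E[\#\text{late slots of class }s]\le2^{s+1}\cdot4\gamma B_\ell=2^{3-s}B_\ell.\tag{9}
$$

**Step 4: Sparse slots.** Consider the slots with $|Z|\ge\Lambda$. Call such a slot *sparse* if $|Q|<|Z|/\Lambda$, and *unlucky* if $Z$ contains fewer than $3|Z|/\Lambda$ observers. Apply (8) with $(a,b)=(z_m,y^{\ell,s}_m)$, sum over the observers, and take expectations.

In a sparse slot that is not unlucky, $Z\setminus Q$ contains at least $2|Z|/\Lambda$ observers. The slot therefore contributes at least $2\eta$ to the left side. Any slot contributes
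$$
\sum_{m\in Q\cap Z}\Big(\frac{\eta}{|Q|}-\frac{\gamma}{|Z|}\Big)^+\le\eta
$$
to the right side. This is zero unless $1\le|Q|<|Z|/\Lambda$, in which case the slot is sparse. It follows that
$$
\mathbb E[\#\text{sparse}]\le2\,\mathbb E[\#\text{unlucky}].
$$

Given $Z$ with $|Z|=n\ge\Lambda$, the number $Y$ of observers in $Z$ is binomial with parameters $(n,1/2)$, by Step 2. Markov's inequality for $\Lambda^{-Y}$ gives
$$
\Pr[Y<3n/\Lambda]\le\Big(\Lambda^3\,2^{-\Lambda}(1+1/\Lambda)^\Lambda\Big)^{n/\Lambda}\le3\Lambda^32^{-\Lambda},
$$
where we used $3\Lambda^32^{-\Lambda}<1$.

The increments of $z$ form a feasible assignment at level $\ell$. Hence the expected number of slots with $Z\ne\emptyset$ is at most $\nu_\ell/\gamma=16\Lambda^2\nu_\ell$. Since $6144\,\Lambda^6\le2^\Lambda$ for $\Lambda\ge64$,
$$
\mathbb E[\#\text{sparse}]\le96\,\Lambda^52^{-\Lambda}\nu_\ell\le\frac{\nu_\ell}{64\Lambda}=2^{-s-4}\nu_\ell.\tag{10}
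$$

**Step 5: The remaining slots.** Take a slot of class $s$ that is neither late nor sparse. Then $|Z|\ge|A|/2\ge\Lambda$, so $Q\ne\emptyset$ and $h_s\ge\ell$.

If $h_s<\ell+4s$, level $\ell$ would be posted with probability at least $2^{-s}$, contradicting $\rho<2^{-s}$. Hence $Q^{j,s}_t\ne\emptyset$ for some $j\ge\ell+4s$.

The increments of $y^{j,s}$ form a feasible assignment at level $j$. So the expected number of slots with $Q^{j,s}_t\ne\emptyset$ is at most $\nu_j/\eta$. The expected number of remaining slots of class $s$ is therefore at most
$$
2^{3s-2}\sum_{j\ge\ell+4s}\nu_j.\tag{11}
$$

**Step 6: Summation.** Let $\bar B=\sum_\ell2^\ell B_\ell$, which is finite for the same reason as $\Psi$. Multiply (9)–(11) by $2^\ell$ and sum over $\ell$ and $s$. Using $\sum_\ell2^\ell\sum_{j\ge\ell+4s}\nu_j=2^{1-4s}\Psi$, we obtain
$$
\bar B\le\sum_{s\ge8}\big(2^{3-s}\bar B+2^{-s-4}\Psi+2^{-s-1}\Psi\big)=\frac{\bar B}{16}+\frac{9\Psi}{2048}.
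$$
Thus $\bar B\le3\Psi/640\le\Psi/200$. ∎

### D. Proof of Proposition 3

All instances use a single bitrate.

*Part 1.* Let $n$ and $H$ be large. First, let $n$ users belong to every slot, with zero costs. User $j$ has a video of $j$ segments, worth $H^j$ if complete and nothing otherwise. Some user $j$ receives slot 1 with probability at most $1/n$. If the session stops after slot $j$, the ratio is at most $1/n+1/(H-1)$.

Second, let one user value a single segment at $H^n$, and let slot $t\le n$ have cost $H^n-H^t$. Some slot $t$ is used with probability at most $1/n$. If the session stops there, the ratio is at most $1/n+1/H$.

*Part 2.* The argument compares two stopping times, as in [11]. Let every user belong to every slot, with zero costs and sufficiently long videos. Fix the coins, a user, and the other users' bids. For each stopping time, truthfulness implies that he receives a best set from a fixed menu of priced sets of slots.

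Let $t$ be the first slot whose allocation to him depends on his bid, if there is one. Suppose he holds $k-1$ slots before it. Stopping at $t$ shows that there is a price $p$ such that he wins $t$ if $g_t+\Delta_k>p$ and loses it if $g_t+\Delta_k<p$. Some type loses it, so $p>0$.

Suppose some type wins a later slot, and let $t'$ be the first such slot. Consider two types with
$$
(g_t,\Delta_k,\Delta_{k+1})=(p/8,\,2p,\,p/8)\quad\text{and}\quad(p/4,\,p/2,\,p/4).
$$
Give both a value $g_{t'}$ so large that they win $t'$ when the session stops there. The first type wins $t$, and the second does not. Given $t'$, however, the first values $t$ at $p/4$ and the second at $p/2$. No menu price is consistent with both choices.

Hence each user receives a set determined by the coins and the other users' bids, plus at most one further slot.

Now take $T=M^3$. Let each quality gain independently equal $1$ with probability $M^{-2}$, and let all other gains tend to zero. The predetermined sets are disjoint, and each is independent of its owner's gains. They contribute at most $T/M^2=M$ in expectation, and the further slots contribute at most $M$. On the other hand,
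$$
\mathbb E[W^*]\ge T\big(1-(1-M^{-2})^M\big)\ge M^2/2 .
$$
No guarantee above $4/M$ is therefore possible. ∎

### E. Proofs of Lemma 3 and Proposition 4

*Lemma 3.* We use induction on the slots. The claim could first fail only if some user $j$ has equal holdings in the two runs and then wins the slot in $G$. His next score is the same in both runs. By induction, every other user's next score in $G^{-m}$ ranks no higher than in $G$. So $j$ also wins the slot in $G^{-m}$. ∎

*Proposition 4.* Suppose that $n_m<k=\kappa_m$ after some slot. Call a score *strong* if it ranks at least as high as $\hat S^m_k$. Let $H$ and $H'$ be the sets of slots won so far by strong scores in $G$ and $G^{-m}$, respectively.

By Lemma 3, a rival whose next score is strong in $G^{-m}$ also has a strong next score in $G$. Hence $H'\subseteq H$. User $m$'s next score has been strong throughout, so every $k$-cheap slot lies in $H\setminus H'$. Thus $|H|\ge|H'|+k$.

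Lemma 3 also shows that each rival wins no more slots with strong scores in $G$ than in $G^{-m}$. Thus $|H|\le|H'|+n_m$, a contradiction.

Finally, the thresholds are computed from $G^{-m}$, so they do not depend on $m$'s bid. If $\hat S^m_k>\tau_{m,k}$, then at least $k$ slots are $k$-cheap, and $\kappa_m\ge k$. If $\kappa_m\ge k$, then
$$
\hat S^m_k\ge\hat S^m_{\kappa_m}\ge\tau_{m,\kappa_m}\ge\tau_{m,k}.
$$
This proves (3). ∎
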